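\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{obs}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HOM}{\mathrm{HOM}}
\newcommand{\LHOM}{\mathrm{LHOM}}

\title{Dichotomy for Planar List Homomorphism Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the list homomorphism problem on planar inputs for every fixed
finite relational structure $\HH$, with relations of any arity. Bulatov proved
that the problem is in P if $\HH$ has a conservative weak near unanimity
polymorphism. We prove that otherwise it is NP-complete on planar inputs of
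any prescribed girth, with at most three occurrences of each variable and at
most three values in each list. The proof gives a forbidden structure
characterization of Bulatov's condition for all arities, and shows that testing
the condition is NL-complete. The list size is optimal. If the only proper
lists allowed have at most two elements, some NP-complete problems become
polynomial on planar inputs, and planar tractability is undecidable unless
P${}={}$NP. We also construct an NP-complete problem with constants whose planar
instances are solved by weak near unanimity polymorphisms that depend on the
input variable.
\end{abstract}

\section{Introduction}

A \emph{relational structure} $\HH$ consists of a finite set $V(\HH)$ and
finitely many relations on it. A digraph is a structure with one binary
relation. Let $\GG$ have relations with the same names and arities. We call the
elements of $\GG$ \emph{variables} and the tuples in its relations
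\emph{constraints}. A \emph{homomorphism} of $\GG$ to $\HH$ is a map
$V(\GG)\to V(\HH)$ that sends every constraint into the corresponding relation
of $\HH$.

For fixed $\HH$, the problem $\HOM(\HH)$ asks whether a given $\GG$ has such a
homomorphism. In the \emph{list homomorphism problem} $\LHOM(\HH)$, also known
as the conservative constraint satisfaction problem, each variable $x$ comes
with a list $L(x)\subseteq V(\HH)$ that must contain its image. The
\emph{incidence graph} of an instance joins each constraint to its variables,
with one edge for each position. Planarity, girth and degrees always refer to
this graph.

A \emph{polymorphism} of $\HH$ is an operation $\phi:V(\HH)^k\to V(\HH)$ that
preserves every relation when applied coordinatewise. An operation is
\emph{conservative} if it always returns one of its arguments. For $k\ge3$ it is
a \emph{weak $k$-NU} (weak near unanimity operation) if $\phi(a,\dots,a)=a$ and
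\[
\phi(b,a,\dots,a)=\phi(a,b,a,\dots,a)=\dots=\phi(a,\dots,a,b)
\qquad\text{for all }a,b.
\]

Feder and Vardi \cite{FV} conjectured that each $\HOM(\HH)$ is in P or
NP-complete, and Bulatov \cite{B17} and Zhuk \cite{Z} proved this. The list
version was settled earlier by Bulatov \cite{B11} (see also \cite{Barto}):
$\LHOM(\HH)$ is in P if $\HH$ has a conservative weak NU polymorphism, and is
NP-complete otherwise. Carbonnel \cite{Car} showed that this condition can be
tested in polynomial time. For graphs it has a structural description, due to
Feder, Hell and Huang \cite{FHH03}, and the hard cases stay hard when the
degrees or the list sizes are bounded by three \cite{FHH07}. For digraphs, Hell
and Rafiey \cite{HR} described the hard cases by an obstruction called a
digraph asteroidal triple. For higher arities, the algebraic hardness proof
builds its gadgets from powers of $\HH$, and these need not be planar.

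Feder, Kinne, Murali and Rafiey \cite{FKMR} proposed a combinatorial approach to
the dichotomy in which the polymorphism may vary over the input. A \emph{weak
$k$-NU list homomorphism} of an instance $(\GG,L)$ assigns to each variable $x$
a weak $k$-NU $f(x;\cdot)$ on $L(x)$. For each constraint $(x_1,\dots,x_r)$ with
relation $R$, these operations must together preserve
$R\cap(L(x_1)\times\dots\times L(x_r))$. Willard \cite{W} refuted the
elimination rule in the early versions of \cite{FKMR}, and we use only this
definition from that paper. The definition makes tractability a property of an
input together with its target. It therefore raises the following questions.
Can all planar inputs have such an $f$ although $\HH$ has no weak NU
polymorphism? More generally, which list homomorphism problems become easier on
planar inputs?

Without lists, planarity can help, as it does for $4$-colouring and for
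not-all-equal satisfiability \cite{Moret}. Planar problems over two-element
domains were classified by Dvo\v{r}\'ak and Kupec \cite{DK} and Kazda,
Kolmogorov and Rol\'{\i}nek \cite{KKR}. Fulla and \v{Z}ivn\'y \cite{FZ}
classified planar optimization problems with all $\{0,1\}$-valued unary costs.
Their result does not decide the list problem, because costs already make
linear equations modulo two hard. Our main result is the following.

\begin{theorem}\label{thm:planar}
Let $\HH$ be a finite relational structure. If $\HH$ has a conservative weak NU
polymorphism, then $\LHOM(\HH)$ is in P. Otherwise, for every $\gamma$, the
problem $\LHOM(\HH)$ is NP-complete on planar instances of girth at least
$\gamma$ in which every variable has degree at most three and every list has at
most three elements.
\end{theorem}

The first assertion is Bulatov's theorem, and our contribution is the second.
It extends to all finite domains the theorem of Dalmau and Ford \cite{DF} that
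three occurrences suffice for Boolean problems with constants. The degree bound
is optimal, since with two occurrences one-in-three satisfiability is a matching
problem. The theorem also settles every minor-closed class of incidence graphs.
Such a class either has bounded treewidth, and then dynamic programming
applies, or contains all planar graphs \cite{RS}.

We derive Theorem~\ref{thm:planar} from a structure theorem. The obstructions,
which we call \emph{asteroids}, are given in Definition~\ref{def:asteroid}.
They are witnessed by a bounded number of paths and at most one further
constraint.

\begin{theorem}\label{thm:structure}
The following are equivalent for a finite relational structure $\HH$.
\begin{enumerate}[(1)]
\item $\HH$ has a conservative weak NU polymorphism of some arity.
\item $\HH$ has a conservative weak $3$-NU polymorphism.
\item $\HH$ has no asteroid.
\end{enumerate}
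When the relations of $\HH$ are given by listing their tuples, deciding these
conditions is NL-complete, and a polymorphism as in (2), if there is one, can be
found in polynomial time.
\end{theorem}

The same result can be applied to a single instance. Call $(\GG',L')$ a
\emph{refinement} of $(\GG,L)$ if there is a homomorphism $h:\GG'\to\GG$ with
$L'(y)\subseteq L(h(y))$ for all $y$. Classes closed under inverse
homomorphisms were studied in \cite{KRT,GM}. Using the lifted language of
\cite{KRT} we obtain the following.

\begin{corollary}\label{cor:hybrid}
Fix $\HH$, and let $\mathcal K$ be a class of instances of $\LHOM(\HH)$ closed
under refinements. If every member of $\mathcal K$ has a conservative weak
$3$-NU list homomorphism, then $\LHOM(\HH)$ is solvable in polynomial time on
$\mathcal K$. Otherwise it is NP-hard on the planar members of $\mathcal K$.
\end{corollary}

With fewer lists the answers change. A set is \emph{closed} if it is preserved
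by all polymorphisms of $\HH$ that satisfy $\phi(a,\dots,a)=a$ for every $a$.
In particular, singletons are closed. A \emph{$2$-list} is a list that has at
most two elements or equals $V(\HH)$.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(a)]
\item There is a structure $\HH$ with $44$ elements for which $\LHOM(\HH)$ with
closed lists is NP-complete, but is in P on planar instances. After a
preprocessing step that deletes only impossible values, every planar instance
with closed lists has an empty list or a weak $3$-NU list homomorphism.
\item There is a structure $\HH$ for which $\HOM(\HH)$ is NP-complete, but
$\LHOM(\HH)$ is in P on planar instances with $2$-lists. Unless
$\mathrm P=\mathrm{NP}$, no algorithm decides, given $\HH$, whether
$\LHOM(\HH)$ is in P on planar instances with $2$-lists.
\end{enumerate}
\end{theorem}

We do not determine whether a P versus NP-complete dichotomy holds for planar
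instances with closed lists or with $2$-lists. The proof of
Theorem~\ref{thm:sharp} uses the known connection between planarity and
operator solutions of linear systems \cite{Ark,Slo,MR}. Related barriers for
planar counting problems appear in \cite{CMY,Und}.

\paragraph{High Level View}
We assume that $\HH$ has no asteroid and write down a polymorphism by an
explicit rule. As in \cite{B11}, pairs of values are divided into three kinds,
on which the polymorphism acts as a semilattice, a majority or a minority
operation. Here the kind of a pair is read off from paths of constraints. The
digraph of pairs, the notion of an invertible pair, and the idea of returning
the first value that no path excludes come from Hell and Rafiey \cite{HR}. For
digraphs, our characterization is a variant of theirs.

\paragraph{Higher Arities}
The new difficulty is that relations of higher arity may contain linear
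equations. The main step, Lemma~\ref{lem:general}, shows that a rule defined
from paths still preserves these relations. A minimal violation has to contain
a parity relation, and a count of nonzero entries leads to a contradiction.
When an asteroid exists, it yields clause gadgets that are trees, and
substituting trees for clauses preserves planarity.

\section{Necessary Definitions}\label{sec:defs}

Fix a structure $\HH$. We call its elements \emph{values}.

\begin{dfn}[Sections and links]
A \emph{section} is a relation obtained from one relation of $\HH$ by
restricting each coordinate to a set of values and then projecting to some
distinct coordinates, in any order. A \emph{link} is a binary section.
\end{dfn}

Restricting or projecting a section gives a section. To \emph{pin} a coordinate
is to restrict it to one value and project it away.

\begin{dfn}[Chains]
A \emph{chain} of length $m\ge0$ consists of sets of values $L_0,\dots,L_m$ and
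links $B_1,\dots,B_m$. Its \emph{chain relation} is the set of pairs $(a_0,a_m)$
that extend to a sequence with $a_i\in L_i$ and $(a_{i-1},a_i)\in B_i$ for all
$i$.
\end{dfn}

A chain is realized by an instance whose incidence graph is a tree. Each link
is one constraint, with new variables of degree one in its remaining positions.
The converse $P^{-1}$ of a chain relation $P$ is a chain relation. So is the
\emph{concatenation of $P$ and $P'$ through} a set $M$, which consists of the
pairs $(a,c)$ with $(a,b)\in P$ and $(b,c)\in P'$ for some $b\in M$.

\begin{dfn}[Invertible pairs]
Write $(a,b)\to(c,d)$ if some chain relation contains $(a,c)$ and $(b,d)$ but
not $(a,d)$. This forces $a\ne b$ and $c\ne d$. The pair $\{a,b\}$ is
\emph{invertible} if $(a,b)\to(b,a)$ and $(b,a)\to(a,b)$.
\end{dfn}

The relation $\to$ is reflexive on ordered pairs of distinct values. It is
transitive, by concatenation through the middle pair. Taking converses shows
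that
\begin{equation}\label{eq:skew}
(a,b)\to(c,d)\quad\text{implies}\quad(d,c)\to(b,a).
\end{equation}
The two orderings of an invertible pair lie in one strong component of $\to$.
Thus the strong components partition the invertible pairs into \emph{classes}.

\begin{dfn}[Majority and minority pairs]
A class is a \emph{majority class} if it has pairs $\{a,b\}$ and $\{c,d\}$,
possibly equal, such that some chain relation contains $(a,c),(b,c),(b,d)$ but
not $(a,d)$. Otherwise it is a \emph{minority class}. An invertible pair is a
\emph{majority pair} or a \emph{minority pair} according to its class.
\end{dfn}

\begin{dfn}[Isolated positions]\label{def:isolated}
A triple $t=(t_1,t_2,t_3)$ is \emph{clean} if any two different values in it
form an invertible pair. Position $\ell$ of a clean triple is \emph{isolated}
if there are a chain relation $P$ and an invertible pair $\{u,v\}$ with
\[
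(t_\ell,u)\in P,\qquad (t_\ell,v)\notin P,\qquad
(t_j,v)\in P\ \text{ for both } j\ne\ell.
\]
It is \emph{minority-isolated} if $\{u,v\}$ is a minority pair.
\end{dfn}

A tuple $s$ is \emph{essential} for a relation $R$ if $s\notin R$ and, for each
coordinate $i$, replacing $s_i$ by some value $s_i'$ gives a tuple of $R$. We
call the values $s_i'$ \emph{repairs}. The following fact is standard.

\begin{obs}\label{obs:essential}
Let $R$ be nonempty and $s\notin R$. If $I$ is a minimal set of coordinates on
which $s$ agrees with no tuple of $R$, then the projection of $s$ to $I$ is
essential for the projection of $R$ to $I$.
\end{obs}

\begin{dfn}[Asteroids]\label{def:asteroid}
An \emph{asteroid} is one of the following.
\begin{description}
\item[Type I.] A clean triple in which all three positions are isolated.
\item[Type II.] A ternary section with an essential tuple $s$ and repairs
$s_1',s_2',s_3'$ such that each $\{s_i,s_i'\}$ is a majority pair.
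\end{description}
\end{dfn}

\subsection{Main Procedures}

Number the strong components of $\to$ in topological order, and let $w(a,b)$ be
the number of the component of $(a,b)$. Thus $(a,b)\to(c,d)$ implies
$w(a,b)\le w(c,d)$, and different components have different numbers. Define
\[
a*b=\begin{cases}a&\text{if }a=b\text{ or }w(a,b)\ge w(b,a),\\
b&\text{otherwise.}\end{cases}
\]
If $\{a,b\}$ is invertible, then $a*b=a$ and $b*a=b$. Otherwise $a*b=b*a$.
Algorithm~\ref{alg:main} uses this operation to make a triple clean, and then
selects one entry of the clean triple.

\begin{algorithm}[h]
\caption{The polymorphism of a structure without asteroids}\label{alg:main}
\begin{algorithmic}[1]
\Function{Clean}{$t$}
\For{$(i,j)=(1,2),(1,3),(2,3),(1,2),(1,3),(2,3)$}
\State replace $(t_i,t_j)$ by $(t_i*t_j,\ t_j*t_i)$
\EndFor
\State \Return $t$
\EndFunction
\Function{Choose}{$t$}\Comment{$t$ is clean}
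\If{$t$ has a minority-isolated position} \Return that position
\Else\ \Return the first position that is not isolated
\EndIf
\EndFunction
\State For clean $t$, let $g(t)$ be the entry of $t$ in position \Call{Choose}{$t$}
\State For every triple $t$, let $\phi(t)=g($\Call{Clean}{$t$}$)$
\end{algorithmic}
\end{algorithm}

\subsection{Examples}

For $3$-colouring, the link $\ne$ makes every pair invertible. It also isolates
the first position of $(0,1,2)$, with $(u,v)=(1,0)$. By symmetry this triple is
an asteroid of type I.

For the relation $\{100,010,001\}$, pinning one coordinate to $0$ shows that
$\{0,1\}$ is invertible. Projecting to two coordinates shows that it is a
majority pair. The essential tuple $000$ gives an asteroid of type II.

Willard's first example \cite{W} has values $0,1,2$ and two ternary relations.
Each consists of $222$ and the Boolean triples of one parity. No chain relates
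$2$ to another value, so $\{0,1\}$ is the only invertible pair. Chain relations
on $\{0,1\}$ are affine, so this pair is a minority pair and there is no
asteroid.

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Clearly (2) implies (1). Suppose that $\HH$ has an asteroid. By
Lemma~\ref{lem:clause}, all clauses of size three over some pair of values are
defined by instances with lists. A conservative polymorphism preserves every
relation defined in this way. A Boolean operation preserving all these clauses
is a projection, and a projection is not a weak NU. Hence (1) implies (3).

Suppose that there is no asteroid. Take three tuples of a relation of $\HH$,
written as the rows of a matrix. By Lemma~\ref{lem:clean}, cleaning every column
gives three rows of the same relation with clean columns. By
Lemma~\ref{lem:general}, applying $g$ to these columns gives a tuple of the
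relation. So $\phi$ is a polymorphism, and it is clearly conservative. Consider
a triple with exactly two values $a,b$. If $\{a,b\}$ is not invertible, then
$\phi$ returns $a*b=b*a$ by Lemma~\ref{lem:clean}. Otherwise, by
Lemma~\ref{lem:isolated}, it returns the repeated value for a majority pair and
the other value for a minority pair. So $\phi$ is a weak $3$-NU, and (3) implies
(2). The complexity statements are Lemma~\ref{lem:NL}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
The first assertion is proved in \cite{B11}. For the second, $\HH$ has an
asteroid by Theorem~\ref{thm:structure}. Planar satisfiability with clauses of
size two and three is NP-complete \cite{Lich}. We may assume that each variable
occurs at most three times: replace a variable with more occurrences by one copy
for each occurrence, and join the copies by a cycle of implications in their
planar order. Now replace every clause by its gadget from
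Lemma~\ref{lem:clause}. Each gadget is a tree attached at its leaves, so the
instance is planar and has the required degrees and lists. Every cycle passes
between two terminals of a gadget, so the girth is at least $\gamma$.
\end{proof}

\subsection{Pairs and Cleaning}

\begin{lemma}\label{lem:pairs}
Let a chain relation $P$ contain $(a,c)$ and $(b,d)$ but not $(a,d)$, where
$\{a,b\}$ and $\{c,d\}$ are invertible. Then these pairs are in the same class.
If it is a minority class, then $(b,c)\notin P$.
\end{lemma}
\begin{proof}
By invertibility and \eqref{eq:skew} we have
$(a,b)\to(c,d)\to(d,c)\to(b,a)\to(a,b)$. The last assertion follows from the
definition of a minority class.
\end{proof}

\begin{lemma}\label{lem:clean}
The operation $*$ is a polymorphism, and hence so is each of the three
coordinates of \textsc{Clean}. The output of \textsc{Clean} is always clean.
Clean triples are unchanged. A triple whose values form a non-invertible pair
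$\{a,b\}$ becomes the constant triple with value $a*b$.
\end{lemma}
\begin{proof}
If $(a,b)\to(c,d)$ and $a*b=a$, then \eqref{eq:skew} gives
\[
w(c,d)\ge w(a,b)\ge w(b,a)\ge w(d,c),
\]
so $c*d=c$. Now suppose that $r,r'$ lie in a relation of $\HH$ and $s=r*r'$ does
not. Restrict each coordinate $i$ to $\{r_i,r_i'\}$, and project as in
Observation~\ref{obs:essential}. On the remaining coordinates $s$ differs from
both $r$ and $r'$. So there are $i,j$ among them with $s_i=r_i\ne r_i'$ and
$s_j=r_j'\ne r_j$. Pin the other coordinates to their values in $s$. The
resulting link omits $(r_i,r_j')$. Since $s$ is essential, it contains
$(r_i,r_j)$ and $(r_i',r_j')$. Hence $(r_i,r_i')\to(r_j,r_j')$, which gives
$s_j=r_j$, a contradiction.

A step of \textsc{Clean} makes its two entries equal if they form a
non-invertible pair, and otherwise does nothing. After the first three steps the
triple is therefore clean or has exactly two values. If a triple consists of
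the values of a non-invertible pair $\{a,b\}$, the steps $(1,2),(1,3),(2,3)$
spread $a*b$ to all three positions. This proves the remaining assertions.
\end{proof}

\begin{lemma}\label{lem:isolated}
Let $t$ be a clean triple.
\begin{enumerate}[(a)]
\item Suppose that $P,u,v$ isolate position $\ell$, and let $j\ne\ell$. Then
$t_j\ne t_\ell$, and $\{t_\ell,t_j\}$ is in the class of $\{u,v\}$. If this is a
minority class, then $(t_j,u)\notin P$.
\item If two positions are isolated, then their pairs $\{u,v\}$ are in the same
class, and it is a majority class.
\item If $\HH$ has no asteroid, then \textsc{Choose} is well defined. On a
triple with exactly two values, $g$ returns the repeated value for a majority
pair and the other value for a minority pair.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Lemma~\ref{lem:pairs} applied to $(t_\ell,u)$ and $(t_j,v)$.

For (b), let $P,u,v$ isolate $\ell$ and let $P',u',v'$ isolate $m\ne\ell$. By
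(a), both $\{u,v\}$ and $\{u',v'\}$ are in the class of $\{t_\ell,t_m\}$.
Suppose that it is a minority class. Concatenate $P^{-1}$ and $P'$ through
$\{t_1,t_2,t_3\}$. The result contains $(u,v')$, $(v,u')$ and $(v,v')$, by way
of $t_\ell$, $t_m$ and the third entry respectively. By (a) it omits $(u,u')$.
This contradicts Lemma~\ref{lem:pairs}.

For (c), there is at most one minority-isolated position by (b), and some
position is not isolated because $t$ is not an asteroid. In a triple with two
values, the position of the unrepeated value is isolated by a chain of length
zero. By (a), the other two positions are not isolated.
\end{proof}

\subsection{Correctness Proof for the Choose Procedure}

In this subsection $\HH$ has no asteroid. We begin with binary relations.

\begin{lemma}\label{lem:binary}
Let $t,t'$ be clean triples, and let $P$ be a chain relation containing
$(t_i,t_i')$ for $i=1,2,3$. Then $(g(t),g(t'))\in P$.
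\end{lemma}
\begin{proof}
Concatenation through $\{t_1',t_2',t_3'\}$ gives the following \emph{transfer
rule}. If $\ell$ is isolated in $t'$ and $(t_\ell,t_j')\notin P$ for both
$j\ne\ell$, then $\ell$ is isolated in $t$. The rule also applies to $P^{-1}$,
with $t$ and $t'$ exchanged.

Let $p$ and $q$ be the positions chosen in $t$ and $t'$, and suppose that
$(t_p,t_q')\notin P$. Then $p\ne q$. Let $r$ be the third position. The
situation is symmetric under exchanging $(t,p,P)$ with $(t',q,P^{-1})$. By
Lemma~\ref{lem:pairs}, $\{t_p,t_q\}$ and $\{t_p',t_q'\}$ are in the same class.

If $p$ is isolated in $t$, then it is minority-isolated, because it was chosen.
The class just mentioned is then a minority class. If $p$ were isolated in $t'$
as well, it would be minority-isolated there and would have been chosen instead
of $q$. By symmetry,
\begin{equation}\label{eq:both}
\text{neither $p$ nor $q$ is isolated in both $t$ and $t'$.}
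\end{equation}

\noindent\textbf{Case 1.} $(t_r,t_q')\in P$ or $(t_p,t_r')\in P$. By symmetry
assume the former. Then $P$ isolates $p$ in $t$, with $(u,v)=(t_p',t_q')$. This
must be a minority pair, so Lemma~\ref{lem:isolated}(a) gives
$(t_j,t_p')\notin P$ for both $j\ne p$. By the transfer rule $p$ is isolated in
$t'$, contrary to \eqref{eq:both}.

\smallskip
\noindent\textbf{Case 2.} Neither of these pairs is in $P$. Then
$(t_p,t_j')\notin P$ for both $j\ne p$, and $(t_j,t_q')\notin P$ for both
$j\ne q$. By the transfer rule and \eqref{eq:both}, $q$ is not isolated in $t$.

Suppose that $p$ is isolated in $t$. Then $\{t_p,t_j\}$ is a minority pair for
both $j\ne p$, and Lemma~\ref{lem:pairs} gives $(t_j,t_p')\notin P$. The
transfer rule again contradicts \eqref{eq:both}. So $p$ was chosen as the first
position of $t$ that is not isolated, and therefore $p<q$. By symmetry $q<p$,
a contradiction.
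\end{proof}

Call a section \emph{clean} if any two different values that occur in the same
coordinate form an invertible pair.

\begin{lemma}\label{lem:flip}
Let $R$ be a clean section and let $\{0,1\}$ be a minority pair. Write tuples as
$(a,y)$, where $a$ is the entry in one fixed coordinate. If $(0,y),(1,y)\in R$
for some $y$, then for every $y'$ we have $(0,y')\in R$ if and only if
$(1,y')\in R$.
\end{lemma}
\begin{proof}
Otherwise choose $y$ with both extensions and $y'$ with exactly one, say
$(\varepsilon,y')\in R$, at the least possible Hamming distance. Restrict the
fixed coordinate to $\{0,1\}$ and every other coordinate $k$ to $\{y_k,y_k'\}$.
Any remaining tuple $(a,z)$ has $z\in\{y,y'\}$, since otherwise $z$ could
replace one of $y,y'$ and reduce the distance. Choose $j$ with $y_j\ne y_j'$,
and project to the fixed coordinate and $j$. The resulting link is exactly
$\{(0,y_j),(1,y_j),(\varepsilon,y_j')\}$, contrary to Lemma~\ref{lem:pairs}.
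\end{proof}

\begin{lemma}\label{lem:general}
If three tuples of a relation of $\HH$ are the rows of a matrix with clean
columns, then applying $g$ to the columns gives a tuple of that relation.
\end{lemma}
\begin{proof}
Suppose not. Restrict each coordinate to the values in its column, and project
as in Observation~\ref{obs:essential}. We obtain a clean section $R$ and three
rows in $R$, with columns $t^1,\dots,t^n$, such that
$s=(g(t^1),\dots,g(t^n))$ is essential for $R$. Since $g$ is conservative,
$n\ge2$. By Lemma~\ref{lem:binary}, $n\ge3$.

Rename the values separately in each coordinate $k$. Write $0$ for $s_k$, write
$1$ for a repair $s_k'$, and write $2$ for the third value of $t^k$, if there is
one. Thus $g(t^k)=0$ for all $k$, and $R$ contains the unit vectors but not the
zero vector. The \emph{weight} of a tuple is its number of nonzero entries.

Pinning all but two coordinates to $0$ shows, by Lemma~\ref{lem:pairs}, that
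the $n$ pairs $\{0,1\}$ are in one class. If it were a majority class, pinning
all but three coordinates to $0$ would give an asteroid of type II. So they are
all minority pairs.

\smallskip
\noindent\textbf{Step 1: the Boolean tuples of $R$.}
The zero vector is not in $R$, but the $i$th unit vector is. By
Lemma~\ref{lem:flip},
\begin{equation}\label{eq:noflip}
\text{exchanging $0$ and $1$ in one coordinate of a tuple of $R$ never gives a
tuple of $R$.}
\end{equation}
Let $r\in R$ have $r_i\in\{0,1\}$, and let $k\ne i$. Restrict coordinate $k$ to
$\{0,1,r_k\}$ and project it away. The images of the $k$th and $i$th unit
vectors differ only in coordinate $i$. So Lemma~\ref{lem:flip} allows us to flip
coordinate $i$ in the image of $r$. Together with \eqref{eq:noflip}, this gives
a tuple $r'\in R$ with
\begin{equation}\label{eq:exchange}
r_i'=1-r_i,\qquad r_k'\in\{0,1\}\setminus\{r_k\},\qquad
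r_j'=r_j\ \text{ for }j\ne i,k.
\end{equation}
In particular, any two Boolean entries of a tuple of $R$ can be flipped
together. Hence $R$ contains all Boolean tuples of odd weight. By
\eqref{eq:noflip} it contains none of even weight.

\smallskip
\noindent\textbf{Step 2: mixed tuples.}
Call $r\in R$ \emph{mixed} if $r_k=2$ and $r_i\in\{0,1\}$ for some $k,i$. Take
$r'$ as in \eqref{eq:exchange}, and put $\delta=r_k'$. Flipping coordinates $i$
and $k$ of $r'$ gives $r''\in R$, which is $r$ with $r_k$ replaced by
$1-\delta$. Pin all coordinates other than $k,i$ to their values in $r$. The
resulting link contains
\[
(\delta,1-r_i),\qquad(2,r_i),\qquad(1-\delta,r_i),
\]
and by \eqref{eq:noflip} it omits $(\delta,r_i)$. So the position of $\delta$
in $t^k$ is minority-isolated, and $\delta=g(t^k)=0$.

We record two consequences. First, if a mixed tuple has $r_k=2$, then $g$
returns $0$ on every permutation of $t^k$. Second, in a mixed tuple any $2$ can
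be replaced by $1$ without leaving $R$. By Step 1, every tuple of $R$ other than
$\mathbf 2=(2,\dots,2)$ therefore has odd weight.

\smallskip
\noindent\textbf{Step 3: counting.}
Each column has exactly two nonzero entries. This is clear for a column with
three values. A column with two values consists of a minority pair, so $0$ is
its unrepeated value by Lemma~\ref{lem:isolated}(c). The weights of the three
rows therefore sum to $2n$, and one of them is even. By Step 2, that row is
$\mathbf 2$ and $n$ is even. In particular, every column has three values.

\smallskip
\noindent\textbf{Step 4: there is no mixed tuple.}
Suppose that a mixed tuple has $r_k=2$, and choose $i\ne k$. Restrict all other
coordinates to $\{1,2\}$, and project to $(k,i)$. Since $n$ is even, this link
contains $(0,1)$, $(1,0)$ and $(2,2)$, and by Step 2 it omits $(0,0)$. Order the
three pairs so that their second entries form $t^i$. Their first entries form a
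permutation of $t^k$. So $g$ returns $0$ on both columns, contrary to
Lemma~\ref{lem:binary}.

\smallskip
\noindent\textbf{Step 5: conclusion.}
Now $R$ consists of $\mathbf 2$ and the Boolean tuples of odd weight. Since
$n\ge3$, each projection of $R$ to two coordinates is
$\{0,1\}^2\cup\{(2,2)\}$. This link isolates the position of $2$ in each column,
with $(u,v)=(2,0)$. That position is not minority-isolated, because
$g(t^k)=0$. No other position of the column is isolated, since by
Lemma~\ref{lem:isolated}(a),(b) this would make $\{0,1\}$ a majority pair. So in
every column \textsc{Choose} selects the first row different from $\mathbf 2$.
Then $s$ equals that row, although $s\notin R$.
\end{proof}

\subsection{From Asteroids to Clauses}

\begin{lemma}\label{lem:implication}
Let $\{a,b\}$ and $\{c,d\}$ be in the same majority class. Then
$\{(a,c),(b,c),(b,d)\}$ is the relation of arbitrarily long chains.
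\end{lemma}
\begin{proof}
Some chain relation $P$ contains $(a',c'),(b',c'),(b',d')$ but not $(a',d')$,
where $\{a',b'\}$ and $\{c',d'\}$ are in this class. Concatenate a chain for
$(a,b)\to(a',b')$, the chain for $P$, and a chain for $(c',d')\to(c,d)$, through
$\{a',b'\}$ and $\{c',d'\}$. Restrict the ends to $\{a,b\}$ and $\{c,d\}$. This
gives the stated relation. To lengthen the chain, prefix copies of a chain for
$(a,b)\to(b,a)\to(a,b)$, concatenating through $\{a,b\}$. Such a chain has
positive length.
\end{proof}

\begin{lemma}\label{lem:clause}
Suppose that $\HH$ has an asteroid. There is a pair of values $\{0,1\}$ with the
following property. For every $\gamma$, every clause on two or three variables
over $\{0,1\}$ is the projection of the solution set of an instance to some of
its variables, called terminals. The incidence graph of this instance is a tree,
and the terminals are leaves at distance at least $\gamma$ from each other. All
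variables have degree at most three and lists of size at most three.
\end{lemma}
\begin{proof}
We first construct a central gadget. It is a tree with leaves $y_1,y_2,y_3$
whose lists $\{s_i,s_i'\}$ lie in one majority class. The assignment
$(s_1,s_2,s_3)$ does not extend to a solution, but it does after any one $s_i$
is changed to $s_i'$.

For an asteroid of type II, use the single constraint that defines the section.
Pinning one coordinate to its value in $s$ and applying Lemma~\ref{lem:pairs}
shows that the three pairs are in one class.

For an asteroid $t$ of type I, take a variable with list $\{t_1,t_2,t_3\}$ and
attach the three isolating chains to it. They have positive length, because the
entries of $t$ are distinct. Let $y_i$ be the far end of the chain for position
$i$, and let $(s_i,s_i')$ be its pair $(v,u)$. The value $t_i$ at the centre
forbids $s_i$, and allows $s_i'$ together with $s_j$ for both $j\ne i$. The
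pairs are in one majority class by Lemma~\ref{lem:isolated}(b).

Let $\{0,1\}$ be any pair in that class. A clause of size two is given by
Lemma~\ref{lem:implication}. Consider a clause on $x_1,x_2,x_3$ that forbids
$(e_1,e_2,e_3)$. By the same lemma, join $y_i$ to $x_i$ by a long chain that
forbids only $(s_i',e_i)$. If $x_i=e_i$ for all $i$, then $y_i=s_i$ for all $i$,
which is impossible. If $x_i\ne e_i$ for some $i$, we can take $y_i=s_i'$ and
$y_j=s_j$ for $j\ne i$.

This argument uses only three solutions of the central gadget and three
solutions of each attached chain. Shrink each list to the values used by those
solutions. The forbidden assignments stay forbidden, and all lists now have
size at most three.
\end{proof}

\subsection{Recognition and List Homomorphisms}

\begin{lemma}\label{lem:NL}
Deciding whether a given structure has an asteroid is NL-complete. If it has
none, the table of $\phi$ can be computed in polynomial time.
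\end{lemma}
\begin{proof}
The definitions in Section~\ref{sec:defs} ask whether some chain relation
contains at most three given pairs and omits a given pair $(a,d)$. In such a
chain, we may shrink all lists to the values of three witnessing solutions,
including the lists inside the links. So we can guess the chain one link at a
time. We store the three current values, and which of them are reachable from
$a$. To add a link, guess a relation, two positions, and three tuples that have
the current values in the first of these positions. Update the reachable set by
scanning the tuples of the relation that take, in every coordinate, a value of
one of the three guessed tuples. This uses logarithmic space.

An asteroid is certified by a bounded number of such chains and, for type II,
by three tuples and three positions that are checked with one more scan. Hence
the problem is in NL. The same tests compute $\to$, the types of the classes and
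the isolated positions in polynomial time. This gives the table of $\phi$.

For hardness, let $D$ be a digraph with vertices $p,q$. Take the values
$V(D)\times\{0,1\}$. For each arc $uv$, take the relation
$\{((u,\alpha),(v,\beta)):\alpha\le\beta\}$. Add the clause $x\vee y\vee z$ on
$\{p\}\times\{0,1\}$ and the clause $\neg x\vee\neg y$ on $\{q\}\times\{0,1\}$.

If $q$ is reachable from $p$, the implications define the second clause on
$\{p\}\times\{0,1\}$ as well. The two clauses then define negation and all
clauses of size three, so there is no conservative weak NU. Otherwise, order the
values linearly so that $(v,1)>(v,0)$ exactly when $v$ is reachable from $p$.
The ternary maximum is then a conservative weak NU polymorphism. By the
equivalence of (1) and (3) in Theorem~\ref{thm:structure}, whose proof did not
use this lemma, there is an asteroid exactly when $q$ is reachable from $p$.
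Since NL is closed under complement, the absence of asteroids is NL-complete
too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hybrid}]
Conservative weak $3$-NUs on disjoint sets extend to one on their union: on a
triple that meets several sets, return the maximum in a fixed linear order. For
an instance $I=(\GG,L)$, let $\HH_I$ have the values $(x,a)$ with $a\in L(x)$.
For each constraint $(x_1,\dots,x_r)$ with relation $R$, give it the relation
\[
\{((x_1,a_1),\dots,(x_r,a_r)):(a_1,\dots,a_r)\in R,\ a_i\in L(x_i)\}.
\]
Then $I$ has a conservative weak $3$-NU list homomorphism $f$ if and only if
$\HH_I$ has a conservative weak $3$-NU polymorphism. By
Theorem~\ref{thm:structure}, we can find $f$ in polynomial time when it exists.

Suppose that it exists for all $I\in\mathcal K$. Since $\HH$ is fixed, there are
finitely many possible types $(L(x),f(x;\cdot))$. Form a structure on the
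disjoint union of the lists of all types. For each relation of $\HH$ and each
assignment of types to its coordinates, include the restriction to those lists
whenever the operations of those types preserve it. This fixed structure has a
conservative weak $3$-NU. Once $f$ is known, $I$ is an instance of its list
homomorphism problem, which is in P.

If some $I\in\mathcal K$ has no such $f$, then $\LHOM(\HH_I)$ is NP-hard on
planar instances by Theorems~\ref{thm:planar} and~\ref{thm:structure}. In the
instances of the reduction, each variable lies in a constraint, and every value
in its list occurs at each of its positions in some tuple. So its list lies in
one set $\{x\}\times L(x)$, which agrees with all its positions. Mapping the
variable to $x$ exhibits the instance as a refinement of $I$.
\end{proof}

\section{Smaller Families of Lists}

Let $S$ be a system of equations $\sum_{j\in V_i}z_j=b_i$ over $\ZZ_2$, with all
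$V_i$ nonempty. An \emph{$S$-instance} is a linear system in which each variable
has a sort $j$, and each equation is a copy of an equation of $S$ on variables
of the corresponding sorts.

The \emph{solution group} of $S$ \cite{CLS} has generators $z_j$ and $J$. Its
relations say that every generator squares to $1$, that $J$ is central, and that
the product of the $z_j$ with $j\in V_i$, in any order, equals $J^{b_i}$. We use
two known facts.
\begin{itemize}
\item It is undecidable, given $S$, whether $J=1$ (Slofstra \cite{Slo}).
\item The \emph{magic square} has nine unknowns in a $3\times3$ array. Its three
rows and first two columns sum to $0$, and its last column sums to $1$. This
system has no solution, but $J\ne1$ in its solution group \cite{Mer,CLS}.
\end{itemize}
The next lemma is a form of the van Kampen lemma for solution groups
\cite{Slo}. We include a proof.

\begin{lemma}\label{lem:picture}
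There is an unsatisfiable planar $S$-instance if and only if $J=1$.
\end{lemma}
\begin{proof}
In an unsatisfiable planar $S$-instance, keep a set of equations that sum to
$0=1$. Every variable now has even degree. Pair consecutive edges around each
variable. This gives a plane multigraph whose vertices are the equations and
whose edges are labelled by generators. Around a vertex with right-hand side
$b$, the clockwise product of the labels is $J^b$, from any starting point.
Contracting an edge that is not a loop preserves this property, if we add the
right-hand sides of its ends. When only loops remain, every such product
cancels to $1$, because the loops do not cross. Some vertex has $b=1$, so $J=1$.

Conversely, let $J=1$, and let $F$ be the free product of the two-element groups
generated by the $z_j$. In $F\times\langle J\rangle$ we can write
\[
J=\prod_k u_kw_ku_k^{-1}J^{b_{i_k}},
\]
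where $u_k\in F$ and $w_k$ is an ordering of the unknowns of equation $i_k$.
Thus $\sum_k b_{i_k}=1$, and the word $\prod_k u_kw_ku_k^{-1}$ reduces to the
empty word in $F$. Write its letters along a line. Below the line, join the
letters that cancel by noncrossing arcs. Above it, join the letters of $w_k$ to
a new vertex, and join $u_k$ to $u_k^{-1}$ by nested arcs. Delete closed curves.
Put a variable on each remaining curve and a copy of equation $i_k$ at the $k$th
vertex. This is a planar $S$-instance in which every variable occurs twice, so
its equations sum to $0=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $S$ be the magic square. The set $V(\HH)$ consists of eleven disjoint copies
of $\ZZ_2\times\ZZ_2$, called sorts. There is one sort for each unknown of $S$,
and two more, $A$ and $B$. Write the elements of a sort as $(\tau,v)$. We may
regard a sort as the group $\ZZ_2^2$, or as $\ZZ_4$ by
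$(\tau,v)\mapsto\tau+2v$. The relations are as follows.
\begin{itemize}
\item The graph of addition in $\ZZ_4$ on $A$, and the graph of addition in
$\ZZ_2^2$ on $B$.
\item For each equation $i$ of $S$, a relation $E_i$ of arity four. Its first
three coordinates have the sorts in $V_i$. Its last has sort $A$ if $b_i=1$ and
sort $B$ if $b_i=0$. It requires that the four bits $\tau$ are equal and the
four bits $v$ sum to $0$.
\end{itemize}

\emph{Hardness.} Impose the six relations $E_i$ on nine variables arranged as in
$S$. Use one variable $x$ of sort $A$ and one variable $x'$ of sort $B$ in the
last coordinates. All bits $\tau$ are then equal, and adding the six equations
shows that $x$ and $x'$ have the same bit $v$. Conversely, giving all eleven
variables the same $(\tau,v)$ is a solution. So this gadget defines the identity
map between $A$ and $B$. With singleton lists we can now require $x+y+z=(1,0)$
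in both groups at once. This forces $\tau_x+\tau_y+\tau_z=1$ as integers, and
any such bits extend to a solution with $v_x=v_y=v_z=0$. Hence positive
one-in-three satisfiability, which is NP-complete \cite{Sch}, reduces to the
problem.

\emph{Closed lists.} On pairs from one sort, define
\[
(\tau,v)\circ(\tau',v')=(\tau,\ v+\tau+\tau').
\]
This operation satisfies $a\circ a=a$. It is linear on $\ZZ_2^2$, and equals
$3a+2b$ on $\ZZ_4$. It preserves each $E_i$, because it adds the same bit to all
four bits $v$. Any extension to pairs from different sorts is therefore a
polymorphism. So a closed set that meets two sorts is all of $V(\HH)$. A closed
subset of one sort is either the whole sort or has constant $\tau$.

\emph{Planar instances.} Intersect the list of each variable with the sort of
every position in which it occurs, and reject if a list is empty. Variables in
no constraint can be ignored, since any weak NU on their lists will do. The
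first three coordinates of the constraints $E_i$ form a planar $S$-instance. By
Lemma~\ref{lem:picture} it has a solution $\lambda$, which we find by Gaussian
elimination. Put $\lambda(x)=1$ for variables of sort $A$ and $\lambda(x)=0$ for
those of sort $B$. Then $\lambda$ sums to zero on every constraint $E_i$.

Let $\nu(\tau_1,\tau_2,\tau_3)$ be $0$ if the three bits are equal and $1$
otherwise. Define
\[
f\bigl(x;(\tau_1,v_1),(\tau_2,v_2),(\tau_3,v_3)\bigr)
=\bigl(\tau_1+\tau_2+\tau_3,\ v_1+v_2+v_3+\lambda(x)\nu(\tau_1,\tau_2,\tau_3)\bigr).
\]
This is the weak $3$-NU $-(a+b+c)$, computed in $\ZZ_4$ if $\lambda(x)=1$ and in
$\ZZ_2^2$ if $\lambda(x)=0$. It preserves the lists and the two addition
relations. It preserves each constraint $E_i$, because $\nu$ has the same value
in all four coordinates and $\lambda$ sums to zero. So $f$ is a weak $3$-NU list
homomorphism. Finally, in both groups,
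\[
f\bigl(x;\,f(x;a,b,b),\,b,\,f(x;c,b,b)\bigr)=a-b+c.
\]
Thus every list and every constraint is a coset in the corresponding product of
abelian groups. The instance is solved by linear algebra modulo $4$, or by the
Maltsev algorithm of \cite{BD}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Given any system $S$, let $\HH_S$ have the values $(j,c,v)$, where $j$ is a sort
of $S$, $c\in\{1,2,3\}$ is a colour, and $v\in\{0,1,\star\}$. For each equation
$i$, the relation $R_i$ has one coordinate of each sort $j\in V_i$. It requires
that all colours are equal, and that the entries $v$ are either all $\star$ or
are bits with sum $b_i$. A further binary relation $N$ contains all pairs except
those in which both entries $v$ are $\star$ and the colours are equal.

Impose the relations $R_i$ on the variables of a connected unsatisfiable
$S$-instance. This forces $v=\star$ everywhere and allows any common colour.
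Attach a copy of this gadget to each vertex of a graph, and put $N$ on the
edges. The result has a homomorphism to $\HH_S$ exactly when the graph is
$3$-colourable. So $\HOM(\HH_S)$ is NP-complete whenever $S$ is unsatisfiable.
If $J=1$, Lemma~\ref{lem:picture} gives a planar gadget. Since planar
$3$-colouring is NP-complete \cite{GJS}, the problem is then NP-complete on
planar instances.

Suppose that $J\ne1$, and consider a planar instance with $2$-lists. Reject if
the constraints $R_i$ give some variable two different sorts. Divide the
variables into the connected components formed by these constraints. In a
solution, each component has a \emph{state}, consisting of its colour and
whether it uses $\star$. The constraints $N$ depend only on the states.

If all lists in a component equal $V(\HH_S)$, Lemma~\ref{lem:picture} gives it a
solution without $\star$. This satisfies every constraint $N$ that meets the
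component, so the component can be deleted. Every other component has a list of
size at most two, and hence at most two possible states. Each state can be
tested directly or by Gaussian elimination. The constraints $N$ between the
feasible states now form an instance of $2$-SAT.

Thus the planar problem with $2$-lists is in P if $J\ne1$ and is NP-complete if
$J=1$. The magic square gives the first assertion, and Slofstra's theorem gives
the second.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{Ark} A.~Arkhipov. Extending and characterizing quantum magic games.
arXiv:1209.3819, 2012.

\bibitem{Barto} L.~Barto. The dichotomy for conservative constraint satisfaction
problems revisited. \emph{LICS}, 2011.

\bibitem{B11} A.~Bulatov. Complexity of conservative constraint satisfaction
problems. \emph{ACM Trans. Comput. Log.} 12, 2011.

\bibitem{B17} A.~Bulatov. A dichotomy theorem for nonuniform CSPs. \emph{FOCS},
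2017.

\bibitem{BD} A.~Bulatov and V.~Dalmau. A simple algorithm for Mal'tsev
constraints. \emph{SIAM J. Comput.} 36, 2006.

\bibitem{CMY} J.-Y.~Cai, A.~Maran and B.~Young. Planar graph homomorphisms: a
dichotomy and a barrier from quantum groups. arXiv:2601.23198, 2026.

\bibitem{Car} C.~Carbonnel. The dichotomy for conservative constraint
satisfaction is polynomially decidable. \emph{CP}, 2016.

\bibitem{CLS} R.~Cleve, L.~Liu and W.~Slofstra. Perfect commuting-operator
strategies for linear system games. \emph{J. Math. Phys.} 58, 2017.

\bibitem{DF} V.~Dalmau and D.~Ford. Generalized satisfiability with limited
occurrences per variable: a study through delta-matroid parity. \emph{MFCS},
2003.

\bibitem{DK} Z.~Dvo\v{r}\'ak and M.~Kupec. On planar Boolean CSP. \emph{ICALP},
2015.

\bibitem{FHH03} T.~Feder, P.~Hell and J.~Huang. Bi-arc graphs and the complexity
of list homomorphisms. \emph{J. Graph Theory} 42, 2003.

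\bibitem{FHH07} T.~Feder, P.~Hell and J.~Huang. List homomorphisms of graphs
with bounded degrees. \emph{Discrete Math.} 307, 2007.

\bibitem{FKMR} T.~Feder, J.~Kinne, A.~Murali and A.~Rafiey. Dichotomy for
digraph homomorphism problems. arXiv:1701.02409.

\bibitem{FV} T.~Feder and M.~Vardi. The computational structure of monotone
monadic SNP and constraint satisfaction: a study through Datalog and group
theory. \emph{SIAM J. Comput.} 28, 1998.

\bibitem{FZ} P.~Fulla and S.~\v{Z}ivn\'y. On planar valued CSPs. \emph{J.
Comput. Syst. Sci.} 87, 2017.

\bibitem{GJS} M.~Garey, D.~Johnson and L.~Stockmeyer. Some simplified
NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1, 1976.

\bibitem{GM} S.~Guzm\'an-Pro and B.~Martin. Restricted CSPs and F-free digraph
algorithmics. arXiv:2502.17596, 2025.

\bibitem{HR} P.~Hell and A.~Rafiey. The dichotomy of list homomorphisms for
digraphs. \emph{SODA}, 2011.

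\bibitem{KKR} A.~Kazda, V.~Kolmogorov and M.~Rol\'{\i}nek. Even delta-matroids
and the complexity of planar Boolean CSPs. \emph{SODA}, 2017.

\bibitem{KRT} V.~Kolmogorov, M.~Rol\'{\i}nek and R.~Takhanov. Effectiveness of
structural restrictions for hybrid CSPs. arXiv:1504.07067, 2015.

\bibitem{Lich} D.~Lichtenstein. Planar formulae and their uses. \emph{SIAM J.
Comput.} 11, 1982.

\bibitem{MR} L.~Man\v{c}inska and D.~Roberson. Quantum isomorphism is equivalent
to equality of homomorphism counts from planar graphs. \emph{FOCS}, 2020.

\bibitem{Mer} N.~D.~Mermin. Simple unified form for the major
no-hidden-variables theorems. \emph{Phys. Rev. Lett.} 65, 1990.

\bibitem{Moret} B.~Moret. Planar NAE3SAT is in P. \emph{SIGACT News} 19, 1988.

\bibitem{RS} N.~Robertson and P.~Seymour. Graph minors V. Excluding a planar
graph. \emph{J. Combin. Theory Ser. B} 41, 1986.

\bibitem{Sch} T.~Schaefer. The complexity of satisfiability problems.
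\emph{STOC}, 1978.

\bibitem{Slo} W.~Slofstra. Tsirelson's problem and an embedding theorem for
groups arising from non-local games. \emph{J. Amer. Math. Soc.} 33, 2020.

\bibitem{Und} \emph{Tractability of planar counting problems is undecidable on
small domains}. arXiv:2612.20631, 2026.

\bibitem{W} R.~Willard. Refuting Feder, Kinne and Rafiey. arXiv:1707.09440,
2017.

\bibitem{Z} D.~Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM} 67,
2020.

\end{thebibliography}
}

\end{document}
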